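\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}
\newcommand{\gin}{\gamma_{\mathrm{in}}}
\newcommand{\gout}{\gamma_{\mathrm{out}}}
\newcommand{\Gs}{\Gamma_\star}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
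\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Neural Boundary Detection\\ with Unknown Intensity Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a region with a piecewise $\beta$-H\"older boundary from $n$ unlabeled noisy pixels. Kim and Ohn showed that a neural network trained with a hinge-type loss has error $O(n^{-\beta/(\beta+1)}\log n)$ if it is given a threshold and weights that separate the intensity distributions inside and outside the region. We construct a neural estimator that learns its loss from the image, allows multichannel intensities and loses no logarithm, and we determine the exact cost of not knowing the two distributions. For intensities with $k$ levels and squared Hellinger contrast at least $\eta\le1/16$, the minimax risk is of order
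\[
1\wedge\bigl\{(n\eta)^{-\beta/(\beta+1)}+I^{-\beta/(2\beta+1)}\bigr\},
\qquad I=\frac{n^2\eta^2}{k}\wedge\frac{n^4\eta^4}{k^2(k\wedge n)},
\]
uniformly in $n$, $k$ and $\eta$. We also find the rate under a lower bound on the area of the object. The procedure adapts to the contrast, and it adapts to the smoothness when the area exceeds a constant multiple of the error bound. Without a restriction on the area, we prove that no estimator adapts to both.
\end{abstract}

\section{Introduction}

A standard statistical model for a noisy image of an object is an i.i.d.\ sample $(X_i,Y_i)$, $i\in[n]$, of pixel locations and intensities with
\begin{equation}\label{eq:model}
X\sim\Q,\qquad Y\mid X\sim
\begin{cases}\Fin&\text{if }X\in\Gs,\\ \Fout&\text{if }X\notin\Gs.\end{cases}
\end{equation}
The target is the region $\Gs\subset[0,1]^2$. The distributions $\Q$, $\Fin$ and $\Fout$ are unknown. We let the intensities take values in an arbitrary measurable space $\cY$, which covers grayscale, color and multispectral images.

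For $\cY=\R$, \citet{kim2026} replaced the thresholded misclassification loss of \citet{syring2020} by a weighted hinge loss and minimized it over ReLU networks. Their main result (Theorem~2 there) is that, for a piecewise $\beta$-H\"older boundary,
\begin{equation}\label{eq:KO}
\lambda(\hG_n\triangle\Gs)\lesssim n^{-\beta/(\beta+1)}\log n+\frac{\log(1/\delta)}{n}
\end{equation}
with probability at least $1-\delta$. The estimator in that theorem must be supplied with a threshold $\xi$ and weights $\kappa,\tau$ such that
\begin{equation}\label{eq:sep}
\Fin(\xi)<\frac{\kappa}{\kappa+\tau}<\Fout(\xi).
\end{equation}
These inputs depend on the unknown distributions, as does the constant in \eqref{eq:KO}. Kim and Ohn leave two problems open: a guarantee when the loss is calibrated from the data, and a theory for multichannel images. In the second problem the number of possible intensities can exceed the number of pixels, so that learning the loss may be the harder part of the task. This leads us to ask:
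\begin{quote}
\emph{How accurately can a boundary be recovered when the difference between object and background has to be learned from the same unlabeled image?}
\end{quote}

We give an answer that is sharp up to constants. Model \eqref{eq:model} is unchanged if we complement $\Gs$ and exchange $\Fin$ and $\Fout$, so we measure the error by the pseudometric
\[
d(\Gamma,\Gs):=\lambda(\Gamma\triangle\Gs)\wedge\lambda(\Gamma^\complement\triangle\Gs).
\]
Remark~\ref{rem:KO} returns to the loss in \eqref{eq:KO}. Suppose that there are $k$ intensity levels, that the squared Hellinger distance between $\Fin$ and $\Fout$ is at least $\eta$, and that the object and the background both have area at least $a\ge0$. Put
\begin{equation}\label{eq:I}
I=I(n,k,\eta):=\frac{n^2\eta^2}{k}\wedge\frac{n^4\eta^4}{k^2(k\wedge n)}.
\end{equation}
For $\eta$ and $a$ below fixed constants, we prove that the minimax risk is of order $\psi:=\psi_1\vee\psi_2$, where
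\begin{equation}\label{eq:psi}
\psi_1:=1\wedge(n\eta)^{-\frac{\beta}{\beta+1}},\qquad
\psi_2:=1\wedge(aI)^{-\frac{\beta}{\beta+1}}\wedge I^{-\frac{\beta}{2\beta+1}}.
\end{equation}
Here $\psi_1$ is the rate for known distributions and $\psi_2$ is the cost of learning them. Table~\ref{tab} displays the regimes at constant contrast. A large object can be recovered at the classical rate with as many intensity levels as pixels, and consistent recovery is possible if and only if $k=o(n^{3/2})$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
&$k\le n^{1/(\beta+1)}$&$n^{1/(\beta+1)}\le k\le n$&$n\le k\le n^{3/2}$\\
\midrule
$a\asymp1$&$n^{-\beta/(\beta+1)}$&$n^{-\beta/(\beta+1)}$&$(k^2/n^3)^{\beta/(\beta+1)}$\\
$a=0$&$n^{-\beta/(\beta+1)}$&$(k/n^2)^{\beta/(2\beta+1)}$&$(k^2/n^3)^{\beta/(2\beta+1)}$\\
\bottomrule
\end{tabular}
\caption{The minimax rate when $\eta\asymp1$.}\label{tab}
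\end{table}

The rate is attained by a three-layer network that minimizes a learned hinge-type loss. The upper bound follows from an oracle inequality that holds for every pair of intensity distributions. Under \eqref{eq:sep}, this inequality gives the rate of \eqref{eq:KO} without the logarithm and without knowledge of $(\xi,\kappa,\tau)$. There are also models in which our estimator converges at the rate $n^{-\beta/(\beta+1)}$ while every method based on a fixed threshold is inconsistent. Finally, we show that one can adapt to unknown smoothness or to unknown intensity distributions, but not uniformly to both.

Related work and notation complete this section. Section~\ref{sec:method} constructs the estimator, Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:conclusion} discusses their limitations. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Related work}

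\paragraph{Statistical boundary estimation}
The exponent $\beta/(\beta+1)$ is classical, and estimators other than neural networks attain it without a logarithm \citep{korostelev1993,mammen1995}. For binary labels, \citet{massart2006} studied how such rates depend on the noise level. \citet{li2017} and \citet{syring2020} adapt to the smoothness up to logarithms, using respectively a parametric intensity model and a suitably tuned loss. \citet{carlstein1992} and \citet{ferger2004} treat unknown distributions by comparing the observations on the two sides of candidate boundaries. Our contribution is the joint dependence \eqref{eq:psi} on $n$, $k$, $\eta$ and $a$, which to our knowledge has not been obtained for any estimator. Replacing the threshold by a learned function of the intensity was suggested, without analysis, in the conclusion of \citet{kim2026}.

\paragraph{Testing with unknown distributions}
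Testing whether two distributions on $k$ points are equal or at squared Hellinger distance at least $\eta$ takes a sample of order $(k^{3/4}/\eta)\wedge(k^{2/3}/\eta^{4/3})$ \citep{diakonikolas2016,daskalakis2018}. This is the sample size at which $I\asymp1$. \citet{gerber2024} determined the trade-off between labeled and unlabeled data in likelihood-free testing under total variation separation, and \citet{gerber2023} analyzed tests that learn a separating set and evaluate it on held-out data. Those problems come with pure samples from the two distributions, whereas we have to find such samples in the image. We borrow held-out evaluation from this literature, along with the damping of frequent symbols \citep{chan2014,diakonikolas2016}. Our lower bound uses the paired perturbations of \citet{paninski2008} and the masking of rare symbols by frequent ones \citep{batu2013,diakonikolas2016}.

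\paragraph{Convergence rates for neural networks}
Hinge-loss classification with piecewise smooth boundaries was studied by \citet{kim2021}. For H\"older regression, \citet{nagler2026} recently obtained the minimax rate for ReLU networks without logarithmic factors, by storing higher-order differences. We also code smooth functions through their differences, an idea that goes back to the entropy bounds of \citet{kolmogorov1959}. We penalize by code length as in \citet{barron1991}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $x_+=x\vee0$, $\lambda$ for Lebesgue measure and $Ff=\int f\,\mathrm dF$. The squared Hellinger distance is $H^2(F,G)=\int(\sqrt{\mathrm dF}-\sqrt{\mathrm dG})^2$. It is subadditive over product measures and satisfies $H^2/2\le\TV\le H$. We set $g_\star=2\ind_{\Gs}-1$ and $a_\star=d(\Gs,\emptyset)$, the smaller of the areas of the object and the background. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $(A,\beta,r,J)$ of Assumptions~\ref{ass:pixel} and~\ref{ass:region}. We use the conventions $0/0=0$ and $1/0=\infty$. Estimators may be randomized.

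\section{Methodology}\label{sec:method}

\subsection{A hinge loss with a general score}

A \emph{score} is a measurable function $s:\cY\to[-1,1]$. For a decision function $g:[0,1]^2\to[-1,1]$, define
\[
\ell_{g,s}(y,x):=|s(y)|\bigl(1-\operatorname{sign}(s(y))g(x)\bigr)_+=|s(y)|-s(y)g(x).
\]
The loss of \citet{kim2026} is the case $s(y)=\kappa\ind(y>\xi)-\tau\ind(y\le\xi)$. We say that $s$ has \emph{margin} $\gamma>0$ if
\begin{equation}\label{eq:margin}
\Fin(s-s^2)\ge\gamma\quad\text{and}\quad\Fout(-s-s^2)\ge\gamma.
\end{equation}
Such a score exists whenever $\Fin\ne\Fout$. Indeed, let $p,p'$ be densities of the two distributions and take $s=(p-p')/\{4(p+p')\}$, a multiple of the statistic in the robust test of \citet{suresh2021}. With $D=\int(p-p')^2/(p+p')\ge H^2(\Fin,\Fout)$, we have $\Fin s=-\Fout s=D/8$ and $\Fin s^2+\Fout s^2=D/16$. Hence $s$ has margin $H^2(\Fin,\Fout)/16$.

\begin{assumption}[Pixel distribution]\label{ass:pixel}
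The distribution $\Q$ has a Lebesgue density on $[0,1]^2$ with values in $[1/A,A]$, where $A\ge1$.
\end{assumption}

The next proposition adapts Propositions~1 and~2 and Lemma~1 of \citet{kim2026} to general scores. In particular, it shows that the loss is Fisher consistent.

\begin{proposition}[Calibration inequality]\label{prop:calib}
Let Assumption~\ref{ass:pixel} hold and let $s$ have margin $\gamma$. Put $\gin=\Fin s$ and $\gout=-\Fout s$, so that $\gin\wedge\gout\ge\gamma$. The excess loss $Z_g=\ell_{g,s}(Y,X)-\ell_{g_\star,s}(Y,X)$ satisfies $|Z_g|\le2$, $\E Z_g^2\le2\E Z_g$ and
\[
\E Z_g=\gin\int_{\Gs}|g-g_\star|\,\mathrm d\Q+\gout\int_{\Gs^\complement}|g-g_\star|\,\mathrm d\Q
\ge\frac{\gin\wedge\gout}{A}\,\lambda(\{g\ge0\}\triangle\Gs).
\]
\end{proposition}

Let $\cG$ be a countable class of decision functions with code lengths $w$ satisfying
\begin{equation}\label{eq:kraft}
\sum_{g\in\cG}e^{-w(g)}\le1.
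\end{equation}
We take $\cG$ to be the network class of Section~\ref{sec:networks}. Given a score $s$ and a sample $\cD$, define
\begin{equation}\label{eq:erm}
\hat g\in\argmin_{g\in\cG}\Bigl\{\sum_{(X_i,Y_i)\in\cD}\ell_{g,s}(Y_i,X_i)+4w(g)\Bigr\},
\qquad\hG(s,\cD):=\{\hat g\ge0\}.
\end{equation}
The minimum is attained because the sublevel sets of $w$ are finite. Throughout, ties are broken by a fixed rule.

\subsection{Adaptive loss calibration}

A score can be learned from two regions that lie on opposite sides of the boundary. We do not know such regions, so we try all pairs and use a second sample to certify the results. Only one pair has to succeed, and therefore no uniform control of the learning step is needed. Let $n\ge3$, and split the data into disjoint folds $\cD_1,\cD_2,\cD_3$ of size $n_0=\lfloor n/3\rfloor$. Fix $\delta\in(0,1)$, put $t=\log(20/\delta)$, and fix finite measurable partitions $\Pi_1,\Pi_2,\dots$ of $\cY$.

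A \emph{candidate} $\iota$ consists of two functions $g_1,g_0\in\cG$, whose \emph{pilot regions} $S_1=\{g_1=1\}$ and $S_0=\{g_0=1\}$ are disjoint, and one of the following rules. The rule computes a feature $f_\iota:\cY\to[-1,1]$ from $\cD_1$.
\begin{itemize}
\item \emph{Threshold rule} (if $\cY\subset\R$). Set $f_\iota(y)=\ind(y>\hat\xi)$, where $\hat\xi$ maximizes the absolute difference between the empirical distribution functions of the intensities in $S_1$ and in $S_0$. This follows the threshold update of \citet{syring2020} and \citet{kim2026}. The weight of the candidate is $W_\iota=w(g_1)+w(g_0)+1$.
\item \emph{Histogram rule} with integers $j\ge1$ and $i\ge i'\ge1$. Put $m=n_02^{-i}$ and $m'=n_02^{-i'}$, and draw independent $T_+,T_-\sim\Poi(m)$ and $T_0\sim\Poi(m')$. Give label $+1$ to the first $T_+$ pixels in $S_1$, label $-1$ to the first $T_-$ pixels in $S_0$, and label $0$ to the next $T_0$ pixels in $S_0$. On each cell of $\Pi_j$, let $f_\iota$ be the average label of the labeled pixels with intensity in that cell, or $0$ if there are none. The weight is $W_\iota=w(g_1)+w(g_0)+2\log(j+1)+i+i'$.
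\end{itemize}
If $\cD_1$ has too few pixels to carry out the rule, we set $f_\iota=0$. By \eqref{eq:kraft}, $\sum_\iota e^{-W_\iota}\le1$. The zero labels shrink the feature at intensities that are common in the background. This is how a small object benefits from the much larger background sample.

For a feature $f$ and distributions $G_1,G_0$ on $\cY$, define
\begin{equation}\label{eq:chi}
\mu=G_1f-G_0f,\qquad V=G_1f^2+G_0f^2+|\mu|,\qquad\chi(f;G_1,G_0)=\mu^2/V.
\end{equation}
Let $\chi_\iota$ be the value of $\chi$ when $f=f_\iota$ and $G_b$ is the distribution of $Y$ given $X\in S_b$. Let $\hat\mu_\iota,\hat V_\iota,\hat\chi_\iota$ be the values obtained from the empirical distributions $\hat G_b$ of the intensities of $\cD_2$ in $S_b$, and let $n_\iota$ be the smaller of the two sample sizes. We call $\iota$ \emph{admissible} if $n_\iota\ge1$ and
\begin{equation}\label{eq:adm}
n_\iota\hat\chi_\iota\ge128(W_\iota+t).
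\end{equation}
Since $\hat\chi_\iota\le2$, only finitely many candidates can be admissible. The score of an admissible candidate is
\begin{equation}\label{eq:score}
s_\iota:=\frac{\hat\mu_\iota}{56\hat V_\iota}\Bigl(f_\iota-\frac{\hat G_1f_\iota+\hat G_0f_\iota}{2}\Bigr).
\end{equation}
Centering at the unweighted midpoint corresponds to the weight update of \citet{kim2026}.

\begin{proposition}[Certification]\label{prop:cert}
With probability at least $1-8e^{-t}$, the following hold for all candidates with $n_\iota\ge1$.
\begin{enumerate}
\item[(i)] If $\iota$ is admissible, then $s_\iota$ or $-s_\iota$ is a score with margin $\hat\chi_\iota/448$.
\item[(ii)] If $n_\iota\chi_\iota\ge1024(W_\iota+t)$, then $\iota$ is admissible and $\hat\chi_\iota\ge\chi_\iota/8$.
\end{enumerate}
\end{proposition}

Part (i) does not require the pilot regions to resemble $\Gs$ or its complement. It uses only that the intensity distribution on any region is a mixture of $\Fin$ and $\Fout$.

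\subsection{Summary of algorithm}

Algorithm~\ref{alg} assembles the steps. Its last line uses the constant $C_1$ of Theorem~\ref{thm:fixed} and the function
\[
\varrho_t(x):=x^{-\beta/(\beta+1)}+t/x.
\]
Only that line depends on $(A,\beta,r,J)$. No line uses information about $\Fin$ or $\Fout$.

\begin{algorithm}[ht]
\caption{Boundary detection with a certified loss}\label{alg}
\KwIn{Folds $\cD_1,\cD_2,\cD_3$, level $\delta$, partitions $(\Pi_j)$.}
\KwOut{Region $\hG_n$, error radius $\hat R$, trimmed region $\tG_n$.}
Compute the features $f_\iota$ on $\cD_1$ and check \eqref{eq:adm} on $\cD_2$\;
If no candidate is admissible, return $\hG_n=\tG_n=\emptyset$ and $\hat R=\infty$\;
Select an admissible $\iota$ with the largest $\hat\chi_\iota$, and set $\hat s=s_\iota$ and $\hat\gamma=\hat\chi_\iota/448$\;
Set $\hG_n=\hG(\hat s,\cD_3)$ as in \eqref{eq:erm}\;
Set $\hat R=C_1\varrho_t(n_0\hat\gamma)$. Let $\tG_n=\hG_n$ if $d(\hG_n,\emptyset)>2\hat R$, and $\tG_n=\emptyset$ otherwise.
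\end{algorithm}

\section{Theory}\label{sec:theory}

We first specify the networks and the regions. We then bound the error of Algorithm~\ref{alg} and show that the bound is minimax optimal.

\subsection{Neural networks}\label{sec:networks}

Take positive integers $q,D,U,M$ and a vector $z=(z_0,\dots,z_{qD-1})$ of integers. Divide $[0,1]$ into the intervals $[l/D,(l+1)/D)$, the last one closed. Let $P$ be the function that is a polynomial of degree less than $q$ on each interval and satisfies $P(i/(qD))=z_i/U$ for all $i$. Let $h_z$ be the piecewise linear interpolant of $P$ at $0,1/M,\dots,1$. The class $\cG$ consists of all functions
\begin{equation}\label{eq:net}
g(x)=\varsigma\max\Bigl\{-1,\;1-2\sum_{j=1}^{J'}\bigl(v-\Lambda\tilde\phi_j(x)\bigr)_+\Bigr\},
\end{equation}
where $J',\Lambda,q,D,U,M$ are positive integers, $\varsigma\in\{-1,1\}$, $v\in\{-1,2\}$, and each $\tilde\phi_j$ has one of the four forms $\pm(x_1-h_z(x_2))$, $\pm(x_2-h_z(x_1))$, with its own vector $z$. Thus $g$ is a ReLU network with two hidden layers and output truncated to $[-1,1]$. The class is closed under negation.

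We describe $g$ by a list of integers. The list starts with $J',\Lambda,q,D,U,M,\varsigma,v$. For each $j$, it then gives the form of $\tilde\phi_j$ as a number in $[4]$, the first $q$ entries of $z$, and the $qD-q$ differences of $z$ of order $q$. Let $w(g)$ be the minimum of $\sum_i3\log(2+|e_i|)$ over the lists $(e_i)$ that describe $g$. Each list describes at most one function and $\sum_{e\in\mathbb Z}(2+|e|)^{-3}<1/2$, so \eqref{eq:kraft} holds.

\subsection{Piecewise smooth boundaries}

For $\beta,r>0$ and $q=\lceil\beta\rceil$, let $\cH^\beta(r)$ be the set of functions $h$ on $[0,1]$ whose derivatives of orders $0,\dots,q-1$ are bounded by $r$ and satisfy $|h^{(q-1)}(x)-h^{(q-1)}(x')|\le r|x-x'|^{\beta-q+1}$. After a change of radius, this contains the H\"older ball of \citet{kim2026}. We keep their model for the region.

\begin{assumption}[Object region]\label{ass:region}
We have $\Gs=\bigcap_{j=1}^J\{x\in[0,1]^2:\phi_j(x)\ge0\}$, where each $\phi_j(x)$ is $\pm(x_1-h_j(x_2))$ or $\pm(x_2-h_j(x_1))$ for some $h_j\in\cH^\beta(r)$.
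\end{assumption}

\subsection{Convergence rate}

A learned score may have very different values of $\gin$ and $\gout$. For this reason we approximate the region from both sides, so that the approximation error can be placed where it is cheaper.

\begin{theorem}[Approximation]\label{thm:approx}
Under Assumption~\ref{ass:region}, for every $\epsilon\in(0,1]$ there are $g^-,g^+\in\cG$ with
\[
g^-\le g_\star\le g^+,\qquad\lambda(\{g^-\ne g^+\})\le\epsilon,\qquad w(g^-)\vee w(g^+)\le C\epsilon^{-1/\beta}.
\]
\end{theorem}

\begin{theorem}[Fixed score]\label{thm:fixed}
Let Assumptions~\ref{ass:pixel} and~\ref{ass:region} hold and let $\cD$ be a sample of size $n$. There is $C_1=C_1(A,\beta,r,J)$ such that, for every score $s$ with margin $\gamma$ and every $t>0$,
\[
\lambda\bigl(\hG(s,\cD)\triangle\Gs\bigr)\le C_1\varrho_t(n\gamma)
\]
with probability at least $1-2e^{-t}$. If instead $-s$ has margin $\gamma$, the same holds with $\Gs^\complement$ in place of $\Gs$.
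\end{theorem}

We now turn to the learned score. Let $k_j$ be the number of cells of $\Pi_j$, and let $\eta_j$ be the squared Hellinger distance between the distributions that $\Fin$ and $\Fout$ induce on these cells. Let $\Delta=\sup_\xi|\Fin(\xi)-\Fout(\xi)|$ if $\cY\subset\R$, and $\Delta=0$ otherwise. Define effective sample sizes and the resulting error level by
\begin{gather*}
N_0:=n\Delta^2,\qquad N_j:=(n\eta_j)\wedge\bigl(a_\star I(n,k_j,\eta_j)\bigr)\quad(j\ge1),\\
\varepsilon_n:=\inf_{j\ge0}\Bigl\{N_j^{-\beta/(\beta+1)}+\frac{t+\log(j+1)}{N_j}\Bigr\}.
\end{gather*}

\begin{theorem}[Convergence rate]\label{thm:main}
Let Assumptions~\ref{ass:pixel} and~\ref{ass:region} hold. There is $C_2=C_2(A,\beta,r,J)$ such that, for all $n\ge3$, $\delta\in(0,1)$ and all distributions $\Fin,\Fout$, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $d(\hG_n,\Gs)\le\hat R$. If $a_\star\ge C_2\varepsilon_n$, then also $\hat R\le C_2\varepsilon_n$.
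\item[(ii)] $d(\tG_n,\Gs)\le a_\star\wedge(3C_2\varepsilon_n)$.
\end{enumerate}
\end{theorem}

Part (i) provides a confidence set for the boundary. It also shows that $\hG_n$ adapts to the smoothness unless the object is nearly as small as the error level. Part (ii) has no restriction on the area.

\begin{remark}[Comparison with \eqref{eq:KO}]\label{rem:KO}
Condition \eqref{eq:sep} implies $\Delta>0$, and the term $j=0$ gives
\[
d(\tG_n,\Gs)\le C\Bigl\{(n\Delta^2)^{-\beta/(\beta+1)}+\frac{\log(20/\delta)}{n\Delta^2}\Bigr\}.
\]
If $(\xi,\kappa,\tau)$ are known, as in \citet{kim2026}, they also tell us which side is the object. Normalize $\kappa+\tau=1$, let $s_0$ be the corresponding score, and let $\Delta_0\le\Delta$ be the smaller gap in \eqref{eq:sep}. If $\lambda(\Gamma\triangle\Gs)\le\Delta_0/(4A)$, then $\E[s_0(Y)(2\ind_\Gamma(X)-1)]\ge\Delta_0/2$. Suppose that $d(\tG_n,\Gs)\le\Delta_0/(4A)$. By Hoeffding's inequality, the sign of this average on a held-out quarter of the data then chooses correctly between $\tG_n$ and $\tG_n^\complement$, except with probability $e^{-cn\Delta_0^2}$. Hence \eqref{eq:KO} holds for the chosen set without the factor $\log n$, with probability $1-2\delta$ and a constant that also depends on $\Delta_0$. (When $d(\tG_n,\Gs)>\Delta_0/(4A)$ or $e^{-cn\Delta_0^2}>\delta$, the asserted bound exceeds one.)
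\end{remark}

\begin{remark}[Multichannel images]
We have $N_j=n\eta_j$ whenever $k_j\le a_\star n\eta_j$. If $\cY=\R^p$ and the partitions are nested and generate the Borel sets, then $\eta_j\to H^2(\Fin,\Fout)$ by martingale convergence. Thus, for fixed $\delta$ and every fixed model with $\Fin\ne\Fout$ and $a_\star>0$, Theorem~\ref{thm:main}(i) bounds the error of $\hG_n$ by $C\{nH^2(\Fin,\Fout)\}^{-\beta/(\beta+1)}$ for all large $n$.
\end{remark}

\subsection{Minimax optimality and limits of adaptation}

Let $\cP(k,\eta,a)$ be the set of models \eqref{eq:model} with $\cY=[k]$ that satisfy Assumptions~\ref{ass:pixel} and~\ref{ass:region}, $H^2(\Fin,\Fout)\ge\eta$ and $a_\star\ge a$. Recall $\psi=\psi_1\vee\psi_2$ from \eqref{eq:psi}.

\begin{theorem}[Minimax rate]\label{thm:minimax}
For all $n\ge3$, $k\ge2$, $0<\eta\le1/16$ and $0\le a\le(r\wedge1)/4$,
\[
c\,\psi\le\inf_{\hG}\sup_{\cP(k,\eta,a)}\E\,d(\hG,\Gs)\le C\psi.
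\]
The following also hold, for every $\eta>0$.
\begin{enumerate}
\item[(i)] Let $\Pi_1$ be the partition into singletons. Throughout $\cP(k,\eta,a)$, the estimator $\tG_n$, which uses neither $\eta$ nor $a$, has error at most $C(\psi+t\psi^{(\beta+1)/\beta})$ with probability at least $1-\delta$.
\item[(ii)] For any known pair of distributions with $H^2(\Fin,\Fout)\le\eta$ and uniform $\Q$, the minimax risk over the regions satisfying Assumption~\ref{ass:region} and $a_\star\ge a$ is at least $c\,\psi_1$.
\end{enumerate}
\end{theorem}

The exponent $\beta/(2\beta+1)$ arises because the object supplies its own training data. Learning the score from an object of area $a_\star$ costs an error $(a_\star I)^{-\beta/(\beta+1)}$, while ignoring the object costs $a_\star$. The two agree at $a_\star=I^{-\beta/(2\beta+1)}$.

\begin{remark}[A polynomial gain over thresholding]
Let $k\le n$ be even, and let $\Fin$ and $\Fout$ be uniform on the even and the odd elements of $[k]$. Then \eqref{eq:sep} can be satisfied. For every $\xi$, however, the two distributions of $\ind(Y>\xi)$ are at squared Hellinger distance at most $4/k$. Fix $0<a\le(r\wedge1)/4$. By Theorem~\ref{thm:minimax}(ii), the estimator in \eqref{eq:KO} has worst-case risk at least $c(k/n)^{\beta/(\beta+1)}$ for every choice of $(\xi,\kappa,\tau)$ and of the architecture. In particular, it is inconsistent when $k\asymp n$. Part (i) gives the rate $n^{-\beta/(\beta+1)}$ for $\tG_n$ for all these $k$.
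\end{remark}

For binary intensities, the rate $\{nH^2(\Fin,\Fout)\}^{-\beta/(\beta+1)}$ is attainable without knowing $\beta$ if the distributions are known (Theorem~\ref{thm:fixed}). It is also attainable without knowing the distributions if $\beta$ is known (Theorem~\ref{thm:minimax}, since $\psi\asymp\psi_1$ for $k=2$). Our last result shows that the use of $\beta$ in the trimming step cannot be avoided.

\begin{theorem}[No joint adaptation]\label{thm:noadapt}
Let $J\ge2$ and $\beta'>3\beta$. There is $c=c(\beta,\beta')>0$ with the following property. For all large $n$ and every estimator $\hG$, there are $\alpha\in\{\beta,\beta'\}$ and a model with $\cY=\{0,1\}$ and uniform $\Q$, satisfying Assumption~\ref{ass:region} with smoothness $\alpha$, in which
\[
\P\Bigl(d(\hG,\Gs)\ge n^{c}\,\{nH^2(\Fin,\Fout)\}^{-\alpha/(\alpha+1)}\Bigr)\ge\frac13.
\]
\end{theorem}

\section{Concluding remarks}\label{sec:conclusion}

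We have shown that the loss for neural boundary detection can be learned from the image itself, for arbitrary intensity distributions, and we have found the exact statistical cost of doing so for discrete intensities. The cost is at most a constant factor when $k\le a_\star n\eta$, and it can be polynomial in $n$ beyond that range.

Our results are statistical rather than computational. Like \eqref{eq:KO}, they concern an exact empirical minimizer. Our networks have discretized parameters and are in general wider than those of \citet{kim2026}, and our calibration step searches over exponentially many pilot regions. We do not analyze their alternating gradient algorithm. Whether the rate \eqref{eq:psi} can be attained in polynomial time is a question we leave open.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:calib}}

\begin{proof}
We have $Z_g=s(Y)(g_\star-g)(X)=s(Y)g_\star(X)|g-g_\star|(X)$. Conditioning on $X$ gives the formula for $\E Z_g$. The lower bound holds because $|g-g_\star|\ge1$ on $\{g\ge0\}\triangle\Gs$. By \eqref{eq:margin}, $\Fin s^2\le\gin$ and $\Fout s^2\le\gout$. Together with $|g-g_\star|\le2$, this gives $\E Z_g^2\le2\E Z_g$.
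\end{proof}

\subsection{Proof of Proposition~\ref{prop:cert}}

\begin{proof}
Fix $\iota$ and drop it from the notation. Condition on $f$ and on which pixels of $\cD_2$ lie in $S_1$ and in $S_0$. The intensities in $S_b$ are then i.i.d.\ from $G_b$. Put $x=(W+t)/n_\iota$. Since $G_bf^4\le G_bf^2\le V$, Bernstein's inequality gives
\[
|\hat G_b\varphi-G_b\varphi|\le u:=\sqrt{2xV}+x\qquad\text{for }b\in\{0,1\},\ \varphi\in\{f,f^2\},
\]
except with probability $8e^{-W-t}$. By a union bound, this holds for all candidates with probability at least $1-8e^{-t}$. On that event,
\begin{equation}\label{eq:dev}
|\hat\mu-\mu|\le2u,\qquad|\hat V-V|\le4u\le V/2+20x.
\end{equation}
We shall also use $\chi\le|\mu|\le V$ and $\hat\chi\le|\hat\mu|\le\hat V$.

(i) Here $x\le\hat\chi/128$. Thus $V\le2\hat V+40x\le3\hat V$ and
$u\le(\sqrt{6/128}+1/128)|\hat\mu|\le|\hat\mu|/4$.
Replacing $f$ by $-f$ does not change $s$, so we may assume $\hat\mu>0$. Let $\bar f=(\hat G_1f+\hat G_0f)/2$. Then $\bar f^2\le\hat V/2$, and
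\[
G_1f-\bar f\ge\hat\mu/4,\qquad\bar f-G_0f\ge\hat\mu/4,\qquad G_b(f-\bar f)^2\le2V+\hat V\le7\hat V.
\]
By \eqref{eq:score}, $|s|\le1$, and both $G_1(s-s^2)$ and $G_0(-s-s^2)$ are at least $\hat\chi(1/224-7/56^2)=\hat\chi/448$. Each $G_b$ is a mixture of $\Fin$ and $\Fout$. Hence there are $F,F'\in\{\Fin,\Fout\}$ with $F(s-s^2)\ge\hat\chi/448$ and $F'(-s-s^2)\ge\hat\chi/448$. They are different because $Fs>0>F's$. This proves (i).

(ii) Here $x\le\chi/1024$, so $u\le|\mu|/4$. By \eqref{eq:dev}, $|\hat\mu|\ge|\mu|/2$ and $\hat V\le2V$. Therefore $\hat\chi\ge\chi/8\ge128x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
Take $\Lambda=\lceil6J/\epsilon\rceil$, $q=\lceil\beta\rceil$, $U=K\Lambda$, $D=\lceil U^{1/\beta}\rceil$ and $M=\lceil U^{1/(\beta\wedge1)}\rceil$, with an integer $K=K(\beta,r)$ chosen below. For $h\in\cH^\beta(r)$, put $z_i=\lfloor Uh(i/(qD))\rfloor$.

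On any interval of length $1/D$, the function $h$ is within $rD^{-\beta}\le r/U$ of a Taylor polynomial of degree less than $q$. At the nodes in that interval, $z_i/U$ is therefore within $(r+1)/U$ of this polynomial. Differences of order $q$ annihilate the polynomial, so those of $z$ are bounded by $2^q(r+1)$. Lagrange interpolation at the $q$ equispaced nodes reproduces the polynomial and has operator norm depending only on $q$, so $\|P-h\|_\infty\le C/U$. Linear interpolation then gives
\[
\|h_z-h\|_\infty\le\|P-h\|_\infty+rM^{-(\beta\wedge1)}\le1/\Lambda
\]
if $K$ is large enough.

Apply this to $h_1,\dots,h_J$ to obtain $\tilde\phi_j$ with $\|\tilde\phi_j-\phi_j\|_\infty\le1/\Lambda$. Let $g^+$ and $g^-$ be given by \eqref{eq:net} with $\varsigma=1$ and with $v=-1$ and $v=2$, respectively. Their code lengths are at most $C\{D+\log(2+U)\}\le C\epsilon^{-1/\beta}$. On $\Gs$ we have $\Lambda\tilde\phi_j\ge-1$ for all $j$, so $g^+=1$. Off $\Gs$ we have $\Lambda\tilde\phi_j<1$ for some $j$, so $g^-=-1$. Hence $g^-\le g_\star\le g^+$. Both networks equal $1$ where $\min_j\phi_j\ge3/\Lambda$, and both equal $-1$ where $\min_j\phi_j\le-3/\Lambda$. They can thus differ only on $\bigcup_j\{|\phi_j|<3/\Lambda\}$, which has area at most $6J/\Lambda\le\epsilon$.
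\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
Taking $C_1\ge1$, we may assume $n\gamma\ge1$. Apply Theorem~\ref{thm:approx} with $\epsilon=(n\gamma)^{-\beta/(\beta+1)}$. Let $g^\dagger=g^-$ if $\gin\le\gout$ and $g^\dagger=g^+$ otherwise. Since $g^-=g_\star$ off $\Gs$ and $g^+=g_\star$ on $\Gs$, Proposition~\ref{prop:calib} gives $\E Z_{g^\dagger}\le2A(\gin\wedge\gout)\epsilon$.

The same proposition and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
\[
\E e^{-Z_g/4}\le e^{-\E Z_g/8},\qquad\E e^{Z_g/2}\le e^{\E Z_g}.
\]
Write $Z_{g,i}$ for the excess loss at the $i$th observation. By Markov's inequality and \eqref{eq:kraft}, with probability at least $1-2e^{-t}$,
\[
n\E Z_g\le2\Bigl\{\sum_iZ_{g,i}+4w(g)\Bigr\}+8t\quad\text{for all }g\in\cG,
\qquad\sum_iZ_{g^\dagger,i}\le2n\E Z_{g^\dagger}+2t.
\]
The function $\hat g$ minimizes the expression in braces. Its excess risk is therefore at most $4\E Z_{g^\dagger}+\{8w(g^\dagger)+12t\}/n$. Proposition~\ref{prop:calib} now yields
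\[
\lambda(\hG(s,\cD)\triangle\Gs)\le8A^2\epsilon+A\,\frac{8w(g^\dagger)+12t}{n\gamma}\le C_1\varrho_t(n\gamma).
\]
For the last assertion, exchange $\Fin$ and $\Fout$, and apply the same argument to $\Gs^\complement$ with the approximations $-g^+\le-g_\star\le-g^-$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The main step is the following analysis of the histogram rule on pure samples.

\begin{lemma}\label{lem:hist}
Let $p,p'$ be distributions on $[k]$ with $H^2(p,p')=\eta>0$, and let $0<m\le m'$. Suppose that cell $y$ receives $\Poi(mp_y)$ labels $+1$, $\Poi(mp'_y)$ labels $-1$ and $\Poi(m'p'_y)$ labels $0$, all counts being independent. Let $f(y)$ be the average label in cell $y$, or $0$ if the cell is empty. Put
\[
B_0=\frac{m^2\eta^2}{4(k+m'\eta)},\qquad V_0=\Bigl(\frac m{m'}\Bigr)^2(k\wedge m').
\]
With probability at least $1-2e^{-B_0/48}$, we have $m\chi(f;p,p')\ge c\,\{B_0\wedge(B_0^2/V_0)\}$, where $c>0$ is a numerical constant.
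\end{lemma}

\begin{proof}
Discard the cells with $p_y+p'_y=0$. For the others, suppress the index $y$ and write
\[
z=m(p_y-p'_y),\qquad u=m(p_y+p'_y),\qquad\nu=u+m'p'_y,
\]
so that $|z|\le u\le\nu$. The number $T$ of labels in the cell is $\Poi(\nu)$. Given $T\ge1$, the value $f$ is an average of $T$ i.i.d.\ variables in $[-1,1]$ with mean $z/\nu$ and second moment $u/\nu$. With sums running over the cells,
\begin{equation}\label{eq:mchi}
m\chi(f;p,p')=\frac{(\sum zf)^2}{\sum uf^2+|\sum zf|}.
\end{equation}

Let $B=\sum z^2/(1+\nu)$. We have $\sum(p_y-p'_y)^2/(p_y+p'_y)\ge\eta$, and the cells with $p_y+p'_y<\eta/(2k)$ contribute at most $\eta/2$ to this sum. On the remaining cells, $(1+\nu)/(p_y+p'_y)\le2k/\eta+2m'$. Hence $B\ge B_0$.

\emph{Step 1: the numerator.} We claim that in every cell
\begin{equation}\label{eq:mgf1}
\E e^{-zf/8}\le\exp\Bigl\{-\frac{z^2}{24(1+\nu)}\Bigr\}.
\end{equation}
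Put $x=z^2/(16\nu)$. If $T\ge\nu/8$, Hoeffding's lemma gives
\[
\E[e^{-zf/8}\mid T]\le\exp\Bigl\{-\frac{z^2}{8\nu}+\frac{z^2}{128T}\Bigr\}\le e^{-x}.
\]
For $\nu\le8$ this covers all $T\ge1$, and $x\le1/2$. Then
\[
\E e^{-zf/8}\le1-(1-e^{-\nu})(1-e^{-x})\le1-\frac{\nu}{1+\nu}\cdot\frac{3x}4,
\]
which implies \eqref{eq:mgf1}.

Now let $\nu>8$. By convexity, $e^{-zf/8}\le\cosh(z/8)-f\sinh(z/8)$. Since $z\E[f\mid T]\ge0$, we obtain $\E[e^{-zf/8}\mid T]\le\cosh(z/8)$ for every $T$. Therefore
\[
e^x\,\E e^{-zf/8}\le1+\P(T<\nu/8)\{e^x\cosh(z/8)-1\}.
\]
The expression in braces is a power series in $z^2$ with nonnegative coefficients and no constant term. Comparing with its value at $z=\nu$ bounds it by $(z/\nu)^2e^{3\nu/16}$. Also $\P(T<\nu/8)\le e^{\nu/8}\E e^{-T}\le e^{-\nu/2}$. The right-hand side is thus at most $1+(z/\nu)^2e^{-5\nu/16}\le1+z^2/(48\nu)$, and \eqref{eq:mgf1} follows.

By independence of the cells and Markov's inequality,
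\begin{equation}\label{eq:num}
\P\Bigl(\sum zf\le B/6\Bigr)\le e^{B/48-B/24}=e^{-B/48}.
\end{equation}

\emph{Step 2: the denominator.} We claim that in every cell
\begin{equation}\label{eq:mgf2}
\E e^{uf^2/64}\le\exp\Bigl\{\frac{z^2}{1+\nu}+\frac{16u^2}{(1+\nu)^2}\Bigr\}.
\end{equation}
If $\nu\le1$, then $\P(f\ne0)\le u\le1$. The left-hand side is at most $1+u(e^{u/64}-1)\le1+u^2$, which suffices.

If $\nu>1$, put $\zeta=(f-z/\nu)\ind(T\ge1)$, $v=u/\nu\le1$ and $\Xi=\nu\zeta^2/32$. Then
\[
\frac{uf^2}{64}\le\frac{z^2}{32\nu}+v\,\Xi,\qquad e^{v\Xi}\le1+v\,\Xi+v^2e^{\Xi}.
\]
Since $\E[\ind(T\ge1)/T]\le2\E[1/(T+1)]\le2/\nu$, we have $\E\Xi\le v/16$. Given $T\ge\nu/2$, the variable $\zeta$ is centered and sub-Gaussian with variance proxy $2/\nu$, so $\E[e^\Xi\mid T]\le(1-1/8)^{-1/2}\le2$. The event $T<\nu/2$ has probability at most $e^{-\nu/8}$, and always $\Xi\le\nu/8$. Hence $\E e^\Xi\le3$ and $\E e^{v\Xi}\le1+4v^2$. As $1/\nu\le2/(1+\nu)$, this proves \eqref{eq:mgf2}.

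From $u=z+2mp'_y$ we get
\[
\sum\frac{u^2}{(1+\nu)^2}\le2B+8\Bigl(\frac m{m'}\Bigr)^2\sum\Bigl(\frac{m'p'_y}{1+m'p'_y}\Bigr)^2\le2B+8V_0,
\]
because each term of the last sum is at most $1\wedge m'p'_y$. By \eqref{eq:mgf2} and Markov's inequality, $\sum uf^2\le64(34B+128V_0)$ except with probability $e^{-B}$. The ratio \eqref{eq:mchi} increases with $|\sum zf|$. Together with \eqref{eq:num}, this gives $m\chi\ge cB^2/(B+V_0)\ge cB_0^2/(B_0+V_0)$ with the stated probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Proposition~\ref{prop:cert}. If some candidate is admissible, then $\hat s$ or $-\hat s$ has margin $\hat\gamma$. The fold $\cD_3$ is independent of all that went into this event and into $(\hat s,\hat\gamma)$. Theorem~\ref{thm:fixed} therefore gives $d(\hG_n,\Gs)\le\hat R$, outside a further event of probability $2e^{-t}$. If no candidate is admissible, this inequality is trivial.

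Now suppose that $a_\star\ge K\varepsilon_n$, where $K\ge2$ is a large constant. The constants $c,C$ below do not depend on $K$. Choose $j\ge0$ whose term in the definition of $\varepsilon_n$ is at most $2\varepsilon_n$, and write $N=N_j\le2n$. Then
\begin{equation}\label{eq:budget}
a_\star N\ge\frac K4\bigl\{a_\star^{-1/\beta}+t+\log(j+1)\bigr\}.
\end{equation}
We construct one candidate with $\chi_\iota\ge cN/n$.

\emph{Pilot regions.} By the symmetry used at the end of the proof of Theorem~\ref{thm:fixed}, we may assume $\lambda(\Gs)=a_\star\le1/2$. Apply Theorem~\ref{thm:approx} with $\epsilon=a_\star/2$, and take $g_1=g^-$ and $g_0=-g^+$. Then $S_1\subset\Gs$ and $S_0\subset\Gs^\complement$, so $G_1=\Fin$ and $G_0=\Fout$. Moreover $\Q(S_1)\ge a_\star/(2A)$ and $\Q(S_0)\ge1/(4A)$. By Chernoff's bound, except with probability $4e^{-cna_\star}$, each of $\cD_1$ and $\cD_2$ has at least $n_0a_\star/(4A)$ pixels in $S_1$ and at least $n_0/(8A)$ pixels in $S_0$.

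\emph{The case $j=0$.} Use the threshold rule. The Dvoretzky--Kiefer--Wolfowitz inequality states that $\P(\|\hat F-F\|_\infty>x)\le2e^{-2lx^2}$ for a sample of size $l$ \citep{massart1990}. So both empirical distribution functions are uniformly within $\Delta/8$ of their targets, except with probability $4e^{-ca_\star N}$. Then $|\Fin(\hat\xi)-\Fout(\hat\xi)|\ge\Delta/2$ and $\chi_\iota\ge\Delta^2/12=N/(12n)$.

\emph{The case $j\ge1$.} Use the histogram rule with $\Pi_j$, and write $k=k_j$ and $\eta=\eta_j$. Let $m$ and $\bar m$ be the largest points of the grid $\{n_02^{-i}:i\ge1\}$ that do not exceed $n_0a_\star/(16A)$ and $n_0/(32A)$, respectively. Then $m\le\bar m$, $m\asymp na_\star$ and $\bar m\asymp n$. We choose $m'\in[m,\bar m]$ as follows.
\begin{itemize}
\item If $k/\eta\le\bar m$, let $m'$ be the smallest grid point that is at least $m\vee(k/\eta)$. Then
\[
B_0\ge\frac{m^2\eta}{8m'}\ge\frac1{16}\Bigl(m\eta\wedge\frac{m^2\eta^2}k\Bigr),\qquad\frac{B_0^2}{V_0}\ge\frac{m^2\eta^2}{64k}.
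\]
\item If $k/\eta>\bar m$, let $m'=\bar m$. Then
\[
B_0\ge\frac{m^2\eta^2}{8k},\qquad\frac{B_0^2}{V_0}\ge\frac{m^2\bar m^2\eta^4}{64k^2(k\wedge n)}.
\]
\end{itemize}
In both cases, \eqref{eq:I} gives $B_0\wedge(B_0^2/V_0)\ge c\{(a_\star n\eta)\wedge(a_\star^2I)\}=ca_\star N$.

Extend $\cD_1$ to an infinite i.i.d.\ sequence. By Poisson splitting, the feature computed from the extended sequence has the distribution described in Lemma~\ref{lem:hist}. It equals $f_\iota$ unless $\cD_1$ runs out of pixels. The means of $T_+$ and $T_-+T_0$ are at most half of the pixel counts guaranteed above, so these variables exceed those counts with total probability at most $2e^{-cna_\star}$. Thus, outside a further event of probability $4e^{-ca_\star N}$, Lemma~\ref{lem:hist} gives $\chi_\iota\ge ca_\star N/m\ge cN/n$.

\emph{Conclusion.} In either case, with probability at least $1-8e^{-ca_\star N}$, we have $\chi_\iota\ge cN/n$ and $n_\iota\chi_\iota\ge ca_\star N$. The grid indices satisfy $i'\le i\le\log_2(32A/a_\star)$, so $W_\iota\le C\{a_\star^{-1/\beta}+\log(j+1)\}$. By \eqref{eq:budget}, a large $K$ ensures both $8e^{-ca_\star N}\le8e^{-t}$ and $n_\iota\chi_\iota\ge1024(W_\iota+t)$. Proposition~\ref{prop:cert}(ii) then shows that $\iota$ is admissible and that $\hat\gamma\ge cN/n$. Hence $\hat R\le C\varrho_t(N)\le2C\varepsilon_n$. This proves (i) with $C_2=K\vee2C$, and the total failure probability is at most $18e^{-t}\le\delta$.

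For (ii), work on the same event. If $d(\hG_n,\emptyset)>2\hat R$, then $a_\star>\hat R$ and $d(\tG_n,\Gs)\le\hat R$. Otherwise $d(\tG_n,\Gs)=a_\star\le3\hat R$. In both cases $d(\tG_n,\Gs)\le a_\star\wedge3\hat R$. This gives (ii) by part (i) if $a_\star\ge C_2\varepsilon_n$, and directly if not.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

We use the following fact here and in the next proof. For $q=\lceil\beta\rceil$ and $L\ge1$,
\begin{equation}\label{eq:interp}
\|h^{(i)}\|_\infty\le r'L^{i-\beta}\ \text{ for }0\le i\le q\quad\Longrightarrow\quad h\in\cH^\beta(2r').
\end{equation}
It holds because $|h^{(q-1)}(x)-h^{(q-1)}(x')|\le r'L^{q-1-\beta}(2\wedge L|x-x'|)$.

Fix a smooth function $\varphi\ge0$, not identically zero and supported in $(0,1)$, whose derivatives of orders $0,\dots,q$ are bounded by $(r\wedge1)/4$. For a positive integer $M$ and $\omega\in\{0,1\}^M$, put
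\[
\Gamma_\omega=\Bigl\{x\in[0,1]^2:x_2\le a+M^{-\beta}\sum_{l=1}^M\omega_l\varphi(Mx_1-l+1)\Bigr\}.
\]
These regions satisfy Assumption~\ref{ass:region} by \eqref{eq:interp}, and they lie in $\{x_2\le1/2\}$. Each of the $M$ bumps has area $b=M^{-\beta-1}\int\varphi\le M^{-\beta-1}$, and $a\le\lambda(\Gamma_\omega)\le a+Mb$. We call $\omega$ and $\omega'$ neighbors if they differ in one coordinate. The next lemma is Assouad's argument for the loss $d$.

\begin{lemma}\label{lem:assouad}
For each $\omega$, let $\bar\P_\omega$ be a mixture of laws of the sample under models with region $\Gamma_\omega$. If $\TV(\bar\P_\omega,\bar\P_{\omega'})\le1/2$ for all neighbors, then every estimator has worst-case risk at least $Mb/16$ over these models.
\end{lemma}

\begin{proof}
Complementing $\hG$ if necessary, assume that it covers at most half of $\{x_2>1/2\}$. Then $\lambda(\hG^\complement\triangle\Gamma_\omega)\ge1/4$, so $d(\hG,\Gamma_\omega)\ge\lambda(\hG\triangle\Gamma_\omega)/4$. If $\omega$ and $\omega'$ differ only in coordinate $l$, the parts of $\hG\triangle\Gamma_\omega$ and $\hG\triangle\Gamma_{\omega'}$ inside the $l$th bump have areas summing to $b$. Their expectations under $\bar\P_\omega$ and $\bar\P_{\omega'}$, respectively, sum to at least $b(1-\TV)\ge b/2$. Summing over $l$ and averaging over $\omega$ proves the lemma.
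\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} We may assume $\psi<1$. If $a_\star\le\psi$, Theorem~\ref{thm:main}(ii) bounds the error by $\psi$. Let $a_\star>\psi$. From $\psi\ge\psi_1$ we get $n\eta\ge\psi^{-(\beta+1)/\beta}$. From $\psi\ge\psi_2$ we get $aI\ge\psi^{-(\beta+1)/\beta}$ or $I\ge\psi^{-(2\beta+1)/\beta}$. Either inequality implies $a_\star I\ge\psi^{-(\beta+1)/\beta}$. Since $I$ increases with $\eta$, it follows that $N_1\ge\psi^{-(\beta+1)/\beta}$, and Theorem~\ref{thm:main}(ii) gives (i). Taking $\delta=\psi$ and using $\psi^{1/\beta}\log(20/\psi)\le C$ gives the upper bound in expectation.

\emph{The lower bound $c\psi_1$.} From now on $\Q$ is uniform. Fix distributions with $H^2(\Fin,\Fout)\le\eta$. The laws of the sample under neighboring regions are at squared Hellinger distance at most $nb\eta$. For $M=\lceil(4n\eta)^{1/(\beta+1)}\rceil$ this is at most $1/4$, and Lemma~\ref{lem:assouad} gives (ii). Choosing a pair on two symbols with $H^2=\eta$ gives the same bound over $\cP(k,\eta,a)$.

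This settles the case $k=2$. Indeed, either $\psi_1=1$, or $n\eta>1$ and $I\ge(n\eta)^2/8$, so that $\psi_2\le3\psi_1$.

\emph{The lower bound $c\psi_2$: the prior.} Let $k\ge3$ and $L=\lfloor(k-1)/2\rfloor\ge k/4$. We use one symbol $0$ and $L$ pairs of symbols $(l,\pm1)$. Put
\[
\bar n=8n,\qquad\pi=\frac{L\wedge\bar n}{32L},\qquad\theta=\frac{8\bar n\eta}{L}.
\]
We define random finite measures $\tilde F_{\rm in},\tilde F_{\rm out}$. Both give mass $1$ to the symbol $0$. The pairs are treated independently as follows.
\begin{itemize}
\item With probability $\pi$, the pair is a \emph{decoy}. Both measures give mass $1/(2\bar n)$ to each of its symbols.
\item Otherwise it is \emph{informative}. The measure $\tilde F_{\rm out}$ gives mass $4\eta/L$ to each symbol, while $\tilde F_{\rm in}$ gives mass $8\eta/L$ to one symbol, chosen by a fair coin, and none to the other.
\end{itemize}
The two measures have the same total mass $Z\ge1$. Dividing by $Z$ defines $\Fin$ and $\Fout$. Let $\mathcal E$ be the event that there are at most $(L\wedge\bar n)/2$ decoys. Markov's inequality gives $\P(\mathcal E^\complement)\le1/16$. On $\mathcal E$ we have $Z\le1+8\eta+1/2\le2$ and
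\[
H^2(\Fin,\Fout)\ge\frac1Z\cdot\frac L2\cdot(2-\sqrt2)\frac{8\eta}L\ge\eta.
\]
Let $\bar\P_\omega$ be the law of the sample with region $\Gamma_\omega$ when the prior is conditioned on $\mathcal E$. It is a mixture over models in $\cP(k,\eta,a)$.

\emph{Poissonization.} Let $\tilde\P_\omega$ be the law, under the unconditioned prior, of a Poisson process on $[0,1]^2\times\cY$ with intensity $\bar n\,\lambda\otimes\tilde F_{\rm in}$ over $\Gamma_\omega$ and $\bar n\,\lambda\otimes\tilde F_{\rm out}$ elsewhere. Given the measures, the process consists of $\Poi(\bar nZ)$ i.i.d.\ draws from \eqref{eq:model}. It has fewer than $n$ points with probability at most $e^{n-8n(1-1/e)}\le1/16$. Selecting $n$ of its points in random order therefore maps $\tilde\P_\omega$ to a law within total variation $1/8$ of $\bar\P_\omega$. Hence
\begin{equation}\label{eq:depois}
\TV(\bar\P_\omega,\bar\P_{\omega'})\le1/4+H(\tilde\P_\omega,\tilde\P_{\omega'}).
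\end{equation}
Under $\tilde\P_\omega$, the points belonging to the symbol $0$ and to the different pairs form independent processes. The law of the first does not depend on $\omega$. So $H^2(\tilde\P_\omega,\tilde\P_{\omega'})\le Lh^2$, where $h^2$ is the squared Hellinger distance for a single pair.

\emph{A single pair.} Let $\Gamma\subset\Gamma'$ be neighboring regions. Record the number $T$ of points of the pair and, in random order, their locations and signs. As reference measure, take counting measure for $T$ and uniform distributions for the locations and signs. Under $\Gamma$, the density is $\alpha_T+\alpha'_TR_\Gamma$, where
\[
\alpha_T=\frac{\pi e^{-1}}{T!},\qquad\alpha'_T=\frac{(1-\pi)e^{-\theta}\theta^T}{T!}.
\]
Here $R_\Gamma$ is the conditional density of the signs when the points in $\Gamma$ share one fair sign and the other points have independent fair signs. We have $0\le R_\Gamma\le2^T$, and the average of $R_\Gamma$ over the signs is $1$.

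The densities $R_\Gamma$ and $R_{\Gamma'}$ coincide unless one point lies in $\Gamma'\setminus\Gamma$ and another lies in $\Gamma'$. Given $T$, this has probability at most $T(T-1)b(a+Mb)$. For any locations,
\[
\Bigl(\sqrt{\alpha_T+\alpha'_TR_\Gamma}-\sqrt{\alpha_T+\alpha'_TR_{\Gamma'}}\Bigr)^2
\le\bigl\{\alpha'_T(R_\Gamma+R_{\Gamma'})\bigr\}\wedge\frac{(\alpha'_T)^2(R_\Gamma^2+R_{\Gamma'}^2)}{4\alpha_T}.
\]
The average of this bound over the signs is at most $(2\alpha'_T)\wedge\{2^T(\alpha'_T)^2/(2\alpha_T)\}$. Summing over $T$ gives
\[
h^2\le b(a+Mb)\Bigl\{2\theta^2\wedge\frac{2\theta^4}{\pi}e^{1-2\theta+2\theta^2}\Bigr\}
\le6b(a+Mb)\Bigl\{\theta^2\wedge\frac{\theta^4}\pi\Bigr\}.
\]
For the last step, the exponential is at most $e$ if $\theta\le1$, and $\theta^2\le\theta^4/\pi$ if $\theta>1$. By the definitions of $\theta$ and $\pi$,
\[
L\theta^2\le\frac{Cn^2\eta^2}k,\qquad\frac{L\theta^4}\pi\le\frac{Cn^4\eta^4}{k^2(k\wedge n)}.
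\]
We conclude that
\[
H^2(\tilde\P_\omega,\tilde\P_{\omega'})\le Cb(a+Mb)I\le C\bigl(aIM^{-\beta-1}+IM^{-2\beta-1}\bigr).
\]
Take $M=\lceil K\psi_2^{-1/\beta}\rceil$ with $K\ge1$. By \eqref{eq:psi}, the right-hand side is at most $2C/K$, which is at most $1/16$ for a large constant $K$. Then \eqref{eq:depois} and Lemma~\ref{lem:assouad} give the lower bound $Mb/16\ge c\psi_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noadapt}}

\begin{proof}
We show that a faint flat strip cannot be distinguished from a bright, thin and winding one. Put $K=n^{1/(6\beta+6)}$, $M=\lceil40K^2\rceil$, $b=c_0K^{-3\beta}$ and $\theta=K/(nb)$, where $c_0=c_0(\beta,r)$ is small. Then $b\to0$ and $K\theta\to0$. In all models below, $\Fout$ is the point mass at $0$.

In the first model, the region is $\Gamma'=[0,1]\times[0,b]$ and $\Fin$ is Bernoulli with mean $\theta$. For large $n$ this model has smoothness $\beta'$. Since $H^2(\Fin,\Fout)\ge\theta$,
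\begin{equation}\label{eq:bench}
\{nH^2(\Fin,\Fout)\}^{-\beta'/(\beta'+1)}\le(b/K)^{\beta'/(\beta'+1)}=b\,(c_0K^{\beta'-3\beta})^{-1/(\beta'+1)}.
\end{equation}

For the second family, take a smooth function $\varphi_K$ with values in $[0,1]$ and support in $(0,1)$. We require that it equal $1$ outside a subset of $[0,1]$ of measure $1/(20K)$ and that its $i$th derivative be $O(K^i)$. For $u\in[0,b]^M$, put
\[
h_u(x_1)=\sum_{l=1}^Mu_l\varphi_K(Mx_1-l+1),\qquad
\Gamma_u=\{x:h_u(x_1)\le x_2\le h_u(x_1)+K/n\},
\]
and let $\Fin$ be the point mass at $1$. By \eqref{eq:interp} with $L=K^3$, these regions have smoothness $\beta$ if $c_0$ is small and $n$ is large. Here $H^2(\Fin,\Fout)=2$, and $(2n)^{-\beta/(\beta+1)}\le Cb\,n^{-\beta/(2\beta+2)}$. In view of this bound and \eqref{eq:bench}, it suffices to show that, in one of these models, the error is at least $b/3$ with probability at least $1/3$.

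Draw $u$ uniformly from $[0,b]^M$, and compare the resulting mixture with the first model. Let $S_l$ and $S'_l$ be the sets of indices of the pixels with intensity $1$ in the $l$th column of width $1/M$, under the mixture and under the first model. Given the locations, the sets are independent across columns in both cases. Any two random subsets $S,S'$ of a finite set satisfy
\[
\TV(S,S')\le\sum_i|\P(i\in S)-\P(i\in S')|+2\E[|S|(|S|-1)]+2\E[|S'|(|S'|-1)].
\]
To see this, bound the total variation by the sum of $|\P(S=E)-\P(S'=E)|$ over nonempty sets $E$, and use $\P(S=\{i\})=\P(i\in S)-\P(i\in S,|S|\ge2)$.

Apply this inequality in each column and average over the locations. Unconditionally, $|S_l|$ and $|S'_l|$ are binomial with parameters $n$ and $K/(nM)$. The total variation distance between the two laws of the sample is therefore at most
\[
n\int_{[0,1]^2}\bigl|\P(x\in\Gamma_u)-\theta\ind_{\Gamma'}(x)\bigr|\,\mathrm dx+\frac{4K^2}M.
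\]
The second term is at most $1/10$. For each $x_1$, both functions in the integrand have integral $K/n$ in $x_2$. The values of $x_1$ at which the relevant copy of $\varphi_K$ differs from $1$ thus contribute at most $1/10$ to the first term. For the other values, both functions lie in $[0,\theta]$ and agree unless $x_2\in[0,K/n]\cup[b,b+K/n]$, which contributes at most $2K\theta\to0$. Hence the distance is at most $1/4$ for large $n$.

If the event $\{d(\hG,\Gamma')<b/3\}$ has probability at most $2/3$ in the first model, we are done. Otherwise it has probability at least $2/3-1/4>1/3$ under the mixture, and hence under some $u$. On this event,
\[
d(\hG,\Gamma_u)\ge d(\Gamma',\emptyset)-d(\Gamma_u,\emptyset)-b/3=2b/3-K/n\ge b/3
\]
for large $n$, which completes the proof.
\end{proof}

\end{document}
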